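# Arbitrarily slow convergence of the gradient projection algorithm with adaptive Armijo step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient projection algorithm with Armijo's rule in which the trial step size is the last accepted one multiplied by a fixed factor greater than one. For real-analytic problems every trajectory converges at a power rate, by the Lezanski – Polyak – Lojasiewicz inequality. We show that no general rate holds for a random initial point. On every compact connected real-analytic manifold of dimension at least two, and for all parameters of the rule, we construct a two-parameter family of polynomials with common constants in the error bound condition, each with a single local minimizer. Consider the probability that a trajectory converges to the minimizer but still has error at least one after $k$ steps. For a suitable member of the family it tends to zero more slowly than any prescribed sequence. For another, fixed, polynomial it eventually exceeds every positive monotone computable sequence that tends to zero. On a sphere, with rational parameters, this polynomial has algebraic coefficients, and convergence to the minimizer from a rational point is undecidable. The examples have one degenerate stationary point and use unbounded step sizes.

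**Keywords:** gradient projection algorithm, Armijo step size, error bound condition, Lezanski – Polyak – Lojasiewicz inequality, rate of convergence, computability

## Introduction

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\varrho(x,A)$ for the distance from $x$ to a closed set $A$, and $P_A$ for the metric projection. Where the projection is not unique, a Borel selection is fixed.

Throughout the paper $S\subset\mathbb R^n$ is a compact connected real-analytic manifold without boundary, of dimension $m\geqslant2$, with tangent subspaces $T_x$. We minimize a real-analytic function $f$ over $S$. Put $f_*=\min_S f$, $\xi(x)=P_{T_x}f'(x)$ and $\Omega=\{x\in S:\xi(x)=0\}$. The *error bound condition* has the form

$$\varrho(x,\Omega)\leqslant\mu\|\xi(x)\|^\alpha\qquad\forall\,x\in S.\tag{1}$$

Convergence of descent methods for such problems follows from the Lezanski – Polyak – Lojasiewicz (LPL) inequality [1, 2], but the resulting estimates contain unknown constants. Balashov [3] obtained a constructive estimate for the gradient projection algorithm with constant step size. It involves $\alpha$, $\mu$, Lipschitz constants and the constant of proximal smoothness of $S$. His hypothesis excludes all stationary points except the minimizers from the initial sublevel set. For an unknown constant of proximal smoothness he suggests Armijo's rule [4, 5].

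We use the adaptive form of this rule, in which the step size may also grow (compare [6]). Fix $\sigma,\beta\in(0,1)$ and $\gamma>1$. Given $x_k\in S$ and a trial step size $\tau_k>0$, let $t_k$ be the largest $t\in\{\tau_k,\beta\tau_k,\beta^2\tau_k,\dots\}$ with

$$f(x_k)-f\big(P_S(x_k-t\xi(x_k))\big)-\sigma t\|\xi(x_k)\|^2\geqslant0,\tag{2}$$

and put

$$x_{k+1}=P_S(x_k-t_k\xi(x_k)),\qquad\tau_{k+1}=\gamma t_k.\tag{3}$$

Below, the *gradient projection algorithm (GPA)* means (2), (3) in exact arithmetic. Every trajectory has a limit $x_\infty$.

Is there a constructive estimate without the hypothesis on the sublevel set? It cannot be uniform in $x_0$, since a trajectory may start close to a saddle point. So we take $x_0$ uniformly distributed on $S$ and consider

$$\pi_k=\mathsf P\{f(x_\infty)=f_*,\ f(x_k)\geqslant f_*+1\}.$$

This sequence decreases to zero. It is a lower bound for the mean error $\mathsf E(f(x_k)-f(x_\infty))$.

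Random initialization avoids strict saddle points for small constant step sizes [7], and for a stabilized Armijo rule with a generic initial step size [8]. The time spent near saddles may be exponential in the dimension [9], or in the number of saddles in the plane [10]. Complexity-theoretic hardness of gradient descent is proved in [11], and effective convergence of iterative methods for computable objective functions is studied in [12]. Planar gradient fields that simulate Turing machines along unbounded trajectories appear in [13]. To our knowledge, these results leave open whether $\pi_k$ admits a general estimate on a compact analytic manifold.

We prove that it does not, even if the problem has one local minimizer and the relevant sublevel set contains just one other stationary point. By Theorem 1, $\pi_k$ can tend to zero arbitrarily slowly while all the constants listed above stay fixed. By Theorem 2, $\pi_k$ has no computable rate for one fixed polynomial, already on the sphere in $\mathbb R^3$.

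The main step is to show that, near a suitable degenerate stationary point, the rescaled GPA executes a prescribed piecewise affine program in the plane, with test (2) as the branching instruction. Computation by planar piecewise affine maps goes back to [14, 15], and Hermite interpolation was used to build slow examples in [16]. The use of Liouville rotations to slow a process down is classical.

## 1. Auxiliary facts

The manifold $S$ is proximally smooth [3, Proposition 3]. In particular, $P_S$ is single-valued and Lipschitz in a neighborhood of $S$.

**Proposition 1.** *Every trajectory of the GPA converges to a point of $\Omega$, and $f(x_k)-f(x_\infty)=O(1/k)$.*

**Proof.** We have $P_S(x-t\xi)=x-t\xi+O(t^2\|\xi\|^2)$ uniformly on $S$. Hence (2) holds for all $t$ below some $t_*>0$. So $t_k\geqslant\min\{\tau_0,\beta t_*\}$ and $\xi(x_k)\to0$. Since $\|x_{k+1}-x_k\|\leqslant2t_k\|\xi(x_k)\|$,

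$$f(x_k)-f(x_{k+1})\geqslant\tfrac\sigma2\|\xi(x_k)\|\,\|x_{k+1}-x_k\|.$$

For analytic data, a bounded sequence that satisfies this inequality and does not move from stationary points converges [2, Proposition 2.2, Theorem 2.3]. The LPL inequality at the limit gives $\|\xi(x_k)\|\geqslant c(f(x_k)-f(x_\infty))$ for large $k$. Together with (2), this gives the rate. □

**Proposition 2** [17]. *On $S$ there is a smooth function with only nondegenerate stationary points and exactly one local minimizer.*

A *two-counter machine* is a finite list of instructions acting on two nonnegative integers. An instruction adds one to a counter, or branches according to whether a counter is positive and subtracts one if it is.

**Proposition 3** [18]. *For every partial recursive function $\psi$ there is a two-counter machine which, started from $(0,2^j)$, stops if and only if $\psi(j)$ is defined. When it stops, one counter equals $2^{\psi(j)}$.*

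We also need a fact about products of symmetric matrices.

**Lemma 1.** *Let $b,c\neq0$ and $J(h)=\begin{pmatrix}c&-b\\-b&h\end{pmatrix}$. For some $d$, the map $(h_1,\dots,h_d)\mapsto J(h_d)\cdots J(h_1)$ takes every invertible value at a point where its derivative is surjective.*

**Proof.** Put $J_0=J(-c)$ and $E=\begin{pmatrix}0&b/c\\0&1\end{pmatrix}$. Then $J_0^2=(b^2+c^2)I$ and $E^2=E$. The matrices $J(h)$ are exactly the matrices $J_0(I+uE)=(I+uE^T)J_0$, $u\in\mathbb R$. So a product of two of them is an arbitrary matrix of the form

$$(b^2+c^2)(I+u'E^T)(I+uE).$$

The matrix $E-E^T$ is nonzero and skew-symmetric, $[E,E^T]$ is nonzero, symmetric and traceless, and $\operatorname{tr}E=1$. Hence $E$ and $E^T$ generate the Lie algebra of all $2\times2$ matrices. Their one-parameter groups therefore generate the group of matrices with positive determinant. Thus each such matrix is a finite product of factors $I+uE$ and $I+uE^T$.

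In an eigenbasis of $E$ we have $I+uE=\operatorname{diag}(1,1+u)$. Conjugating one nontrivial upper and one nontrivial lower unitriangular matrix by these diagonal matrices, we obtain all unitriangular matrices as products of bounded length. Every invertible matrix is a product of four unitriangular matrices and one matrix $\operatorname{diag}(1,1+u)$. After padding with identity factors, we see that for some even $d_0$ the products of $d_0$ matrices $J(h)$ take every invertible value.

By Sard's theorem one of these values is regular. Multiplying it by a second product of length $d_0$ proves the lemma with $d=2d_0$. □

## 2. The GPA near a degenerate stationary point

A *program* has finitely many states, including an initial state and a state *stop*. Every state $q\neq stop$ has a nonconstant affine function $\ell_q$ on $\mathbb R^2$, two successors $q^\pm$, and two invertible affine maps $A_q^\pm$ of $\mathbb R^2$.

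A *$\delta$-run from $w\in\mathbb R^2$* is a sequence of states $q_i$ and points $\omega_i\in\mathbb R^2$ that begins in the initial state and either is infinite or ends in *stop*. For a suitable choice of sign at each transition it must satisfy

$$\|\omega_0-w\|\leqslant\delta,\quad q_{i+1}=q_i^\pm,\quad \pm\ell_{q_i}(\omega_i)\geqslant-\delta,\quad\sum_i\|\omega_{i+1}-A_{q_i}^\pm\omega_i\|\leqslant\delta.$$

A *graph of the program* has the states among its nodes. For each $q\neq stop$ and each sign it has a directed path from $q$ to $q^\pm$ through new nodes. One more path leads from *stop* to a terminal node $o$. Every edge has a label $s\in\{1,\beta,\beta^2,\dots\}$. The first edge of a plus path has label $1$, and that of a minus path has label $\beta$.

Identify $\mathbb R^2$ with a coordinate plane of $\mathbb R^m$, and let $\Pi$ be the orthogonal projection onto it. For a form $F$ of degree $p$ put

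$$\kappa_s=(\gamma s)^{1/(p-2)},\qquad D_s(X)=F(X)-F(X-sF'(X))-\sigma s\|F'(X)\|^2.$$

**Lemma 2.** *For every program there exist a graph, an odd $p\geqslant3$, forms $F,F_1$ on $\mathbb R^m$ of degrees $p,p+1$, points $X_v\in\mathbb R^2$ indexed by the nodes, and invertible affine maps $B_q$ of $\mathbb R^2$ indexed by the states, with the following properties.*

*(a) $F=\Lambda G$, where $\Lambda\ne0$ is linear and $G$ is a positive definite form. Moreover, $F(X_o)<0$ and $F(X_v)>0$ for $v\neq o$.*

*(b) $X_{v'}=\kappa_s(X_v-sF'(X_v))$ for each edge $v\to v'$ with label $s$. The product of the $\kappa_s$ along each path from $q$ to $q^\pm$ exceeds $1$.*

*(c) If $v$ has a single outgoing edge, with label $s$, then $D_s(X_v)>0$, and $D_{s'}(X_v)<0$ for all $s'\in\{1,\beta,\dots\}$ with $s'>s$.*

*(d) For each state $q\neq stop$,*

$$D_\beta(X_q)>0,\qquad D_1(X_q)=0,\qquad(D_1'(X_q),u)=p^{-1}\ell_q(B_q\Pi u)\quad\forall\,u\in\mathbb R^m,$$

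*and $F_1,F_1'$ vanish at $X_q$ and at $X_q-F'(X_q)$.*

*(e) The composition of the maps $u\mapsto\kappa_s^2\big(u-sF''(X_v)u-sF_1'(X_v)\big)$ along the path from $q$ to $q^\pm$ equals $B_{q^\pm}^{-1}A_q^\pm B_q\Pi$.*

*Only $F_1$ depends on the constant terms of the maps $A_q^\pm$, and it depends on them affinely.*

**Proof.** We first choose the derivatives at the nodes and then interpolate.

*Step 1. A finite system.* Let $\nu=1/p$ and $e_1=(1,0)$. We look for data of the form

$$X_v=e_1+\nu Z_v,\quad F(X_v)=\nu^2\varphi_v,\quad F'(X_v)=\nu g_v\in\mathbb R^2,\quad F''(X_v)=H_v\oplus I_{m-2},$$

with symmetric $H_v$. At $o$ we prescribe only the value, $\varphi_o=-1$. At the other nodes Euler's identities read

$$\varphi_v=(g_v,e_1+\nu Z_v),\qquad H_v(e_1+\nu Z_v)=(1-\nu)g_v.\tag{4}$$

For small $\nu$ they determine $\varphi_v$ and $H_v$ from $Z_v$, $g_v$ and the lower right entry $h_v$ of $H_v$. On an edge $v\to v'$ we require

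$$Z_{v'}=\kappa_s(Z_v-sg_v)+\frac{\kappa_s-1}{\nu}e_1,\qquad\kappa_s^{-p}\varphi_{v'}\leqslant\varphi_v-\sigma s\|g_v\|^2.\tag{5}$$

The inequality must be an equality on the first edge of each plus path, and strict on all other edges. Let $v_q^\pm$ be the nodes that follow $q$. Then $D_1'(X_q)=\nu d_q$, where

$$d_q=g_q-2\sigma H_qg_q-\kappa_1^{1-p}(I-H_q)g_{v_q^+}.$$

If $d_q\ne0$, we can choose $B_q$ with $\ell_q(B_qu)=(d_q,u)$, and locally this choice is smooth in $d_q$. Put $B_{stop}=I$. The last requirement is that, for each path from $q$ to $q^\pm$, the ordered product satisfies

$$\prod\kappa_s^2(I-sH_v)=\text{the linear part of }B_{q^\pm}^{-1}A_q^\pm B_q.\tag{6}$$

Since $\kappa_s=(\gamma s)^{\nu/(1-2\nu)}$, all these expressions extend smoothly to $\nu=0$.

*Step 2. A solution for $\nu=0$.* Write $g_v=(a,b)$ and call $(a,b,s)$ a *move*. Now $\varphi_v=a$, the first row of $H_v$ is $(a,b)$, and a move displaces $Z$ by $(\ln(\gamma s)-sa,\,-sb)$. Call a sequence of moves *admissible* if the first entry $a'$ of each following move satisfies

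$$0<a'<\gamma s\big(a-\sigma s(a^2+b^2)\big).$$

This gives the strict inequality in (5).

Fix $0<\bar a<\min\{1,\ln\gamma\}$ with $\sigma(1+\bar a)<1$. Put $a_0=\bar a/\gamma$ and $\lambda=\sigma/(1-\sigma\bar a)<1$. Then $e^{-\lambda z}<1-\sigma z$ for $0<z\leqslant\bar a$. All our moves will have $a\leqslant\bar a$. After $(a,0,1)$, every positive $a'\leqslant\gamma e^{-\bar a}a$ is admissible, and $\gamma e^{-\bar a}>1$. Such moves therefore lead from any $a$ to $a_0$. Their number is bounded when $a$ is bounded away from zero.

A *loop* is an admissible sequence that starts with $a=a_0$ and can be followed by $a=a_0$. We claim that every vector of $\mathbb R^2$ is the displacement of a loop.

The loops $(a_0,0,1),(a,b,1)$ with $(a,b)$ near $(a_0,0)$ give a disc centered on the positive horizontal half-axis. Next, fix a label $s_0\leqslant1/\gamma$. Starting from $a_0$, make moves with $b=0$ and $a'=\gamma sa\,e^{-\lambda sa}$, using $s=1$ if $a\leqslant a_0$ and $s=s_0$ otherwise. They are admissible, and $a$ stays in $[\gamma s_0a_0/e,\bar a]$. The horizontal displacement of each move is

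$$\ln(a'/a)-(1-\lambda)sa,$$

so the total displacement tends to $-\infty$. Returning to $a_0$, we get a loop with displacement $(-c,0)$, $c>0$. Sums of points of the disc and of copies of $(-c,0)$ fill the plane. This proves the claim.

Place all states at $Z=0$. For $q\ne stop$ take $g_q=(a_0,0)$ and $h_q=0$. At $v_q^+$ take $a=\gamma(a_0-\sigma a_0^2)$, which gives equality in (5). At $v_q^-$ take a small admissible $a$. Continue each path with three pieces:

1. one or more moves with $b=0$, $s=1$ that lead to $a_0$;
2. a *control block* of $d$ moves $(a_0,b_0,1)$, where $b_0>0$ is small and $d$ is given by Lemma 1 for $b=b_0$, $c=1-a_0$;
3. a loop that brings $Z$ back to $0$.

The total displacement is zero, so $\sum\ln(\gamma s)=\sum sa>0$ along the path. This is the second assertion of (b). Also,

$$d_q=\big(a_0^2(1-\sigma-\sigma a_0),\,0\big)\neq0.$$

Outside the control blocks choose the remaining $h_v$ so that $I-sH_v$ is invertible, which is possible because $sa<1$. By Lemma 1, the entries $h_v$ in each control block can be chosen so that (6) holds with surjective derivative in these entries. Finally, from *stop* repeat the move $(a_0,b_0,1)$ until the last point $Z_o$ lies strictly below all other nodes.

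*Step 3. Perturbation.* Regard the points $Z_v$, except the $Z_{v_q^-}$, as independent variables. The first relation in (5) then determines all $g_v$ and $Z_{v_q^-}$ smoothly. Perturb $\nu$ and the second coordinates $Y_v$ of the independent points.

By the implicit function theorem, the equality in (5) at $q$ can be restored by changing the first coordinate of the node after $v_q^+$. Indeed, at $\nu=0$ the derivative of $\varphi_{v_q^+}$ in this coordinate is $-1$, and the coordinate enters no other such equality. After that, (6) is restored by changing the entries $h_v$ in the control blocks. All strict inequalities persist.

Call $X_v-s'\nu g_v$ a *rejected point* if $v$ and $s'$ are as in (c). Write the nodes and the rejected points as $e_1+\nu Z$. At $\nu=0$, the second coordinates of the corresponding $Z$ are

$$Y_v,\qquad(1-\beta)Y_q+\beta Y_{v_q^+},\qquad(1-s'/s)Y_v+(s'/s)Y_{v'}.$$

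These are pairwise different linear functions of the independent variables. Fix a small perturbation for which their values are different. Then take $\nu=1/p$ with a large odd $p$.

The nodes and the rejected points now lie on different rays in the right half-plane, and the ray of $X_o$ is the lowest. Their number $K$ does not depend on $p$, so we may assume $p>6K$. At each rejected point prescribe a value of $F$ greater than $F(X_v)$. This ensures (c).

*Step 4. Interpolation.* Choose a linear form $\Lambda$ that is negative at $X_o$ and positive at the other $K-1$ points. By (4), the prescribed derivatives are those of a function homogeneous of degree $p$. It is therefore enough to match the corresponding derivatives of $F(1,W)$, of order at most two, at distinct points $W_1,\dots,W_K\in\mathbb R^{m-1}$. Derivatives not prescribed so far are chosen arbitrarily.

The prescribed values of $F/\Lambda$ are positive. Hermite interpolation gives a polynomial $R(W)$ of degree at most $3K$ that matches $\sqrt{F/\Lambda}$ to second order at these points. Define a form $G$ of degree $p-1$ by

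$$G(1,W)=R(W)^2+(1+\|W\|^2)^{(p-1)/2-2K}\prod_{i=1}^K\|W-W_i\|^4.$$

It is positive definite, and $F=\Lambda G$ has the required derivatives.

In the same way, the gradients of a form $F_1$ of degree $p+1$ can be prescribed arbitrarily at the nodes, with $F_1$ depending linearly on them. Its values are then given by Euler's identity. Take the gradient equal to zero at every node except the first node of each control block. There choose it in $\mathbb R^2$ to obtain the constant term required in (e). This is possible because the factors in (6) are invertible. The components orthogonal to $\mathbb R^2$ are annihilated on every edge with label $1$, so (e) holds. □

Fix $\bar x\in S$. Let $y\in\mathbb R^m$ be the coordinates of $P_{T_{\bar x}}(x-\bar x)$ in an orthonormal basis. They form a chart of $S$ near $\bar x$. We use the following condition on $f$.

**(U)** *The point $\bar x$ is stationary and $f(\bar x)=0$. The other stationary points are finite in number and nondegenerate. Exactly one of them, $x_*$, has $f\leqslant0$, and it is the only local minimizer of $f$ on $S$.*

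By Proposition 1, under (U) the GPA converges to $x_*$ as soon as $f(x_k)<0$ for some $k$.

**Lemma 3.** *For the forms of Lemma 2 there is a polynomial $f$ that satisfies (U), satisfies (1) with $\alpha=1/(p-1)$, and has on $S$ near $\bar x$ the expansion*

$$f=F(y)+F_1(y)+O(\|y\|^{p+2}).\tag{7}$$

*These properties persist, with a common $\mu$, when a sufficiently small form in $y$ of degree $p+1$ is added to both $f$ and $F_1$.*

**Proof.** Take the function from Proposition 2 and a regular point whose value is below all stationary values except the minimum. After adding a constant and composing with a diffeomorphism of $S$, we may assume that this point is $\bar x$, the value there is $0$, and the differential is $\Lambda$. A $C^1$-small local change makes the function equal to $\Lambda(y)$ near $\bar x$.

In this neighborhood replace $\Lambda$ by $\Lambda\,\chi(G)$. Here $\chi$ is smooth and nondecreasing, $\chi(z)=z$ near $0$, and $\chi(z)=1$ beyond a small positive threshold. No stationary point other than $y=0$ appears. Indeed, the radial derivative is nonzero where $\Lambda\ne0$, and the gradient is $\chi(G)\Lambda'$ where $\Lambda=0$. In particular, $\|F'(y)\|\geqslant c\|y\|^{p-1}$. So we can add $F_1$, cut off to a sufficiently small ball, without creating stationary points.

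Extend the result to a smooth function on $\mathbb R^n$ equal to $F(y)+F_1(y)$ near $\bar x$. Approximate it in the $C^{p+2}$ norm, on a ball containing $S$, by a polynomial $f$ with the same Taylor polynomial of degree $p+1$ at $\bar x$. For a close approximation we have $\|\xi\|\geqslant c'\|y\|^{p-1}$ in a fixed neighborhood of $\bar x$. Outside it, the nondegenerate stationary points persist with their indices, and no new ones appear. This gives (U) and (1). The estimates are uniform under the stated perturbations. □

**Lemma 4.** *Suppose that all maps of a program satisfy $\|A_q^\pm\omega\|\leqslant\|\omega\|+1$. Then there is a polynomial $f$ with (U), (1) and $f_*\leqslant-1$ such that, for every $\tau_0\geqslant1$, the following holds with some constant $C$.*

*For every integer $N\geqslant10$ and every $w\in[\frac54,\frac74]\times[-N,N]$ there is a set $V\subset S$ containing a ball of $S$ of probability at least $2^{-CN^2}$. To each $x_0\in V$ there corresponds a $1/N$-run from $w$ such that*

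- *if the run is infinite, then $x_k\to\bar x$;*
- *if the run stops after $T$ transitions, then $f(x_k)>0$ for $k\leqslant T$, and $x_k\to x_*$.*

*If the constant terms of the maps depend affinely on a parameter, then near any given value of the parameter $f$ can be taken affine in it, with common $\alpha$ and $\mu$.*

**Proof.** Write $\omega=(\omega^1,\omega^2)$. Add to the program a state *load* with test function $\omega^1-1$. Its minus branch applies $\omega\mapsto2\omega$ and returns to *load*. Its plus branch applies the identity and goes to the initial state. Apply Lemmas 2 and 3 to the enlarged program.

We prove the assertion for all $\tau_0\geqslant M$, where $M$ is a large integer. This suffices, because replacing $f$ by $Mf$ has the same effect on the iterates as replacing $\tau_0$ by $M\tau_0$, and $Mf_*\leqslant-1$ for large $M$. The estimates below are uniform under small changes of $F_1$, which gives the last assertion of the lemma.

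*Step 1. Rescaling.* For a point with coordinates $y$ and a trial step size $\tau$, define the *scale* $r=\tau^{-1/(p-2)}$ and put $X=y/r$. Let $X$ be bounded, $r$ small, and $t=s\tau$ with $s\leqslant1$. In our chart the metric of $S$ is $I+O(\|y\|^2)$. By (7), $\|t\xi\|=O(r)$, and the $y$-component of $t\xi$ is

$$sr\big(F'(X)+rF_1'(X)+O(r^2)\big).$$

The projection moves $x-t\xi$ by $O(r^2)$ along a normal to $S$ at a point $O(r)$-close to $\bar x$. This changes $y$ by $O(r^3)$. So the trial point has coordinates $r\hat X$, where

$$\hat X=X-sF'(X)-srF_1'(X)+O(r^2).\tag{8}$$

The left-hand side of (2), divided by $r^p$, equals

$$(F+rF_1)(X)-(F+rF_1)(\hat X)-\sigma s\|F'(X)+rF_1'(X)\|^2+O(r^2).\tag{9}$$

If the step is accepted, the new values of $r$ and $X$ are $r/\kappa_s$ and $\kappa_s\hat X$.

Now let $X=X_v+ru$, and suppose that $\eta=r(1+\|u\|)^2$ is small. At a node with one outgoing edge, (c) shows that the GPA selects the label of this edge. At a state $q\ne stop$, (d) shows that it selects $1$ or $\beta$, and that for $s=1$ expression (9) equals

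$$r\big(p^{-1}\ell_q(B_q\Pi u)+O(\eta)\big).$$

In both cases, by (b) and (8), the algorithm passes to the next node with the new deviation

$$\kappa_s^2\big(u-sF''(X_v)u-sF_1'(X_v)\big)+O(\eta).$$

At a state $q$ call $\omega=B_q\Pi u+(I-\Pi)u\in\mathbb R^m$ the *register*. By (b), each path between states multiplies the scale by at most some $\rho<1$. Inside a path, $r$ and $1+\|u\|$ change by bounded factors. Put

$$r_0=\tau_0^{-1/(p-2)},\qquad\eta_i=C_0r_0\rho^i(i+10)^2.$$

For a suitable $C_0$ and large $M$, we have $\sum\eta_i\leqslant1/100$, and (e) gives the following rule. From a state $q\ne stop$ with scale at most $r_0\rho^i$ and any register with $\|\omega\|\leqslant i+10$, the GPA follows one of the two paths and reaches $q^\pm$ with a register $\omega^+$ such that

$$\pm\ell_q(\Pi\omega)\geqslant-\eta_i,\qquad\|\omega^+-A_q^\pm\Pi\omega\|\leqslant\eta_i.\tag{10}$$

By (a), $f>0$ along the way. If the GPA reaches *stop*, it continues to $o$, where $f<0$.

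*Step 2. Loading the input.* Choose $l=C_1N$, with a fixed integer $C_1\geqslant1$, so that $\sum_{i\geqslant l-1}\eta_i\leqslant1/(4N)$. For vectors $\Delta_0,\dots,\Delta_{l-1}\in\mathbb R^m$ with $\|\Delta_i\|\leqslant\eta_i$, define $\omega_0,\dots,\omega_l$ by

$$\omega_{i+1}=2\Pi\omega_i+\Delta_i,\qquad\Pi\omega_l=w,\qquad(I-\Pi)\omega_0=0.$$

Then $\|\omega_i-2^{i-l}w\|\leqslant1/100$. Since $2^{i-l}l\leqslant i+1$, we get $\|\omega_i\|\leqslant i+4$. Also $\omega_i^1<0.9$ for $i<l$.

For $i<l$, start the GPA at *load* with register $\omega_i$ and the scale reached after $i$ minus paths. By (10) it takes the minus path, and its new register is $2\Pi\omega_i+\tilde\Delta_i$ with $\|\tilde\Delta_i\|\leqslant\eta_i$. The step sizes are fixed, so the map $(\Delta_i)\mapsto(\tilde\Delta_i)$ is continuous. By Brouwer's theorem it has a fixed point. This gives a true trajectory that follows the minus path $l$ times and has $\|\omega_l-w\|\leqslant1/(4N)$.

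Let $V$ be the set of initial points for which the GPA selects these same step sizes and arrives at *load* with $\|\omega_l-w\|<1/(2N)$. There are $O(N)$ iterations, with step sizes at most $2^{O(N)}$. With its step size frozen, each iteration is $2^{O(N)}$-Lipschitz within distance $2^{-O(N)}$ of our trajectory. So is the map from a point to its register. Hence a change of $x_0$ by at most $2^{-C_2N^2}$ changes all the registers by less than $1/(4N)$. By (10) and induction, the frozen step sizes are then the ones actually selected. Thus $V$ contains a ball of the required probability.

*Step 3. The run.* Let $x_0\in V$. By (10), the GPA next takes the plus path and enters the initial state with a register within $1/N$ of $w$. The later errors $\eta_i$ have sum less than $1/N$. The assumption on the maps keeps the bound $\|\omega_i\|\leqslant i+10$ valid by induction. So the subsequent states and the points $\Pi\omega_i$ form a $1/N$-run from $w$.

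If the run is infinite, the scale tends to zero and $x_k\to\bar x$. If it stops after $T$ transitions, at least $T$ iterations have $f>0$. After that $f$ becomes negative, and $x_k\to x_*$. □

## 3. The rate of convergence of the GPA

**Theorem 1.** *Let $S$ be a compact connected real-analytic manifold without boundary, $\dim S\geqslant2$, and let $\sigma,\beta\in(0,1)$, $\gamma>1$. There exist polynomials $f_0,f_1,f_2$, a closed square $\Theta\subset\mathbb R^2$ and numbers $\alpha,\mu>0$ with the following properties.*

1. *Every $f_\theta=f_0+\theta_1f_1+\theta_2f_2$, $\theta\in\Theta$, satisfies (U) and (1).*
2. *For every sequence $\varepsilon_k\to0$ there is $\theta\in\Theta$ such that, for the GPA (2), (3) applied to $f_\theta$ with any $\tau_0\geqslant1$,*

$$\mathsf E\big(f_\theta(x_k)-f_\theta(x_\infty)\big)\geqslant\pi_k\geqslant\varepsilon_k\qquad\text{for all sufficiently large }k.$$

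**Proof.** Consider the following program. The initial state has test function $\omega^2$ and maps $\omega\mapsto(\omega^1-1,\pm\omega^2)$. Its plus branch leads to a cycle with parameter $\vartheta=\theta_1$, and its minus branch to a cycle with $\vartheta=\theta_2$. Each cycle has two states.

- The first tests $\omega^2-\omega^1$. On plus it goes to *stop* with the identity map. On minus it adds $\vartheta$ to $\omega^1$ and goes to the second state.
- The second tests $\omega^1-1$. On plus it subtracts $1$ from $\omega^1$, and on minus it changes nothing. It then returns to the first state.

So a cycle rotates a circle until the point falls into a hole of size $\omega^2$. Lemma 4 gives the family $f_\theta$ and assertion 1 on a small square $\Theta=I_1\times I_2\subset[\frac14,\frac12]^2$.

Suppose that $\vartheta\in\{\theta_1,\theta_2\}$ is irrational and lies within $1/(4Qk)$ of a fraction with denominator $Q$. We claim that

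$$\pi_k\geqslant2^{-C(200Q)^2}.\tag{11}$$

Put $N=200Q$ and $\delta=1/N$. Let $\phi\in[\frac14,\frac34]$ be an odd multiple of $1/(2Q)$. Take $w=(1+\phi,\pm20\delta)$, with the sign that selects $\vartheta$, and let $\phi_i$ be the fractional part of $\phi+i\vartheta$.

Consider any $\delta$-run from $w$. At its visit number $i\geqslant0$ to the first state of the cycle, induction gives

$$|\omega^2-20\delta|\leqslant2\delta,\qquad-2\delta\leqslant\omega^1\leqslant1+2\delta,\qquad\varrho(\omega^1-\phi_i,\mathbb Z)\leqslant2\delta.$$

Hence $|\omega^1-\phi_i|\leqslant2\delta$ whenever $\phi_i\in[5\delta,1-5\delta]$. For $i\leqslant k$ we have $\varrho(\phi_i,\mathbb Z)\geqslant1/(4Q)=50\delta$, so the run cannot stop. It must stop if $\phi_i\in[5\delta,14\delta]$, and such an $i$ exists because $\vartheta$ is irrational. Now (11) follows from Lemma 4.

We choose fractions $z_i\in\operatorname{int}I_i$ with denominators $Q_i\geqslant i$, increasing integers $k_i$, and closed intervals $I_{i+2}\subset I_i$ of positive length, so that

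- $\varepsilon_k\leqslant2^{-Q_i^3}$ for all $k\geqslant k_i$;
- $I_{i+2}$ lies within $1/(4Q_ik_{i+1})$ of $z_i$ and avoids the first $i$ rational numbers in a fixed enumeration.

The choices are made in the order $z_1,k_1,z_2,k_2,I_3,z_3,k_3,I_4,\dots$ Let $\theta_1$ be the common point of the intervals with odd indices, and $\theta_2$ that of the intervals with even indices. Both numbers are irrational. For large $i$ and $k_i\leqslant k<k_{i+1}$, formula (11) gives

$$\pi_k\geqslant2^{-C(200Q_i)^2}\geqslant2^{-Q_i^3}\geqslant\varepsilon_k.\qquad\square$$

In Theorem 1 the slow rate is stored in two real coefficients. The next theorem shows that a constructive estimate is impossible even for a problem with a finite description.

**Theorem 2.** *For $S,\sigma,\beta,\gamma$ as in Theorem 1 there is a polynomial $f$ satisfying (U) and (1) with the following property. For every $\tau_0\geqslant1$ and every computable nonincreasing sequence of positive rational numbers $\varepsilon_k\to0$, the GPA (2), (3) has $\pi_k\geqslant\varepsilon_k$ for all sufficiently large $k$.*

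*If $S$ is the unit sphere in $\mathbb R^n$, $n\geqslant3$, and $\sigma,\beta,\gamma$ are rational, then $f$ can be chosen with algebraic coefficients so that, in addition, for every rational $\tau_0\geqslant1$:*

1. *no algorithm decides, given a rational point $x_0\in S$, whether $x_k\to x_*$;*
2. *the number $\mathsf P\{x_\infty=x_*\}$ is not computable.*

**Proof.** Let $\psi_e$ be a standard enumeration of the partial recursive functions. Put $\psi(2^e(2i+1))=\psi_e(i)$ and take the machine from Proposition 3.

Represent its counters $(c_1,c_2)$ by $\omega=(c_1+\frac32,c_2)$. The machine becomes a program with test functions $\omega^1-2$ and $\omega^2-\frac12$, whose maps are unit translations or the identity. For an instruction without branching the two branches coincide. If $\delta\leqslant1/10$, every $\delta$-run from $w=(\frac32,2^j)$ stays within $2\delta$ of the exact computation and executes the same instructions.

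Apply Lemma 4 with $N=2^j+10$. For large $j$ we obtain

$$\pi_k\geqslant2^{-5^j}\quad\text{if the machine stops on input }(0,2^j)\text{ after at least }k\text{ instructions}.\tag{12}$$

Let $K(j)$ be the least $k$ with $\varepsilon_k\leqslant2^{-5^j}$. This function is computable, nondecreasing and unbounded. Choose $e$ with $\psi_e(i)=K(i^2)+i^2$, and put $j_i=2^e(2i+1)$. For large $i$ we have $j_{i+1}\leqslant i^2$. An instruction changes a counter by at most one. So on input $(0,2^{j_i})$ the machine stops after at least

$$2^{K(i^2)+i^2}-2^{j_i}\geqslant K(i^2)\geqslant K(j_{i+1})$$

instructions. For $K(j_i)\leqslant k<K(j_{i+1})$, formula (12) gives $\pi_k\geqslant2^{-5^{j_i}}\geqslant\varepsilon_k$. These intervals cover all large $k$.

Now let $S$ be the sphere, $\bar x=(0,\dots,0,1)$, and let $y$ consist of the first $n-1$ coordinates. Once the graph and $p$ are fixed, (a)–(e) are semialgebraic conditions with algebraic coefficients on finitely many real numbers. By the Tarski – Seidenberg principle [19] they have an algebraic solution. In Lemma 3, the Taylor coefficients of $f$ at $\bar x$ of degree above $p+1$ can be rounded to rational numbers. Thus $f$ has algebraic coefficients, and the GPA can be executed exactly from any rational point.

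Given $j$, membership of a rational point in the set $V$ from the proof of Lemma 4 is decidable. This set contains a ball, and rational points are dense in $S$. So a search finds a rational $x_0\in V$. Its trajectory converges to $x_*$ if and only if $\psi(j)$ is defined. The domain of $\psi$ is undecidable, which proves assertion 1.

Finally, by (U) and $f_*\leqslant-1$,

$$\pi_k=\mathsf P\{x_\infty=x_*\}-\mathsf P\{f(x_k)<f_*+1\}.$$

The step sizes are bounded below, so the last event is a semialgebraic set whose description can be computed from $k$. Its boundary has measure zero. Its probability can therefore be computed to any accuracy by exhausting its interior and its exterior with balls. If $\mathsf P\{x_\infty=x_*\}$ were computable, we could compute rational numbers $c_k\in(\pi_k,\pi_k+2^{-k})$. Then $\varepsilon_k=\min_{i\leqslant k}c_i>\pi_k$ would contradict the first part of the theorem. □

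In both theorems the minimizer is nondegenerate. Hence $f(x_k)-f_*$ eventually decreases at a linear rate along every trajectory counted in $\pi_k$. The delay we construct occurs near the single point $\bar x$. Theorem 1 rules out any estimate $\pi_k\leqslant C_f\,\varepsilon_k$ in which $\varepsilon_k\to0$ depends only on the manifold, the parameters of the rule, the degree, the Lipschitz constants, $\alpha$ and $\mu$. This is so even if $C_f$ depends on $f$ arbitrarily: apply the theorem to $\sqrt{\varepsilon_k}$.

The polynomials depend on $\sigma,\beta,\gamma$ and are not generic, and we do not estimate their degree. We do not claim that almost every trajectory reaches $x_*$. The construction needs step sizes that grow without bound near $\bar x$, so it does not cover the constant step size of [3] or Armijo's rule with a bounded trial step size.

## References

1. Absil P.-A., Mahony R., Andrews B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 2005, vol. 16, pp. 531–547.
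2. Schneider R., Uschmajew A. Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. *SIAM Journal on Optimization*, 2015, vol. 25, pp. 622–646.
3. Balashov M. V. The Lezanski – Polyak – Lojasiewicz inequality and the convergence of the gradient projection algorithm. *Izvestiya of Saratov University. Mathematics. Mechanics. Informatics*, 2023, vol. 23, iss. 1, pp. 4–10.
4. Armijo L. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 1966, vol. 16, pp. 1–3.
5. Balashov M. V., Kamalov R. A. The gradient projection method with Armijo's step size on manifolds. *Computational Mathematics and Mathematical Physics*, 2021, vol. 61, pp. 1776–1786.
6. Nesterov Yu. Gradient methods for minimizing composite functions. *Mathematical Programming*, 2013, vol. 140, pp. 125–161.
7. Lee J. D., Panageas I., Piliouras G., Simchowitz M., Jordan M. I., Recht B. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019, vol. 176, pp. 311–337.
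8. Muşat A.-A., Boumal N. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.
9. Du S. S., Jin C., Lee J. D., Jordan M. I., Póczos B., Singh A. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412.
10. Zuo S. Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$. arXiv:2008.07513.
11. Fearnley J., Goldberg P. W., Hollender A., Savani R. The complexity of gradient descent: CLS = PPAD ∩ PLS. arXiv:2011.01929.
12. Boche H., Pohl V., Poor H. V. Iterative optimization of multidimensional functions on Turing machines under performance guarantees. arXiv:2501.13038.
13. Cardona R., Miranda E., Peralta-Salas D. Computability and Beltrami fields in Euclidean space. *Journal de Mathématiques Pures et Appliquées*, 2023, vol. 169, pp. 50–81.
14. Moore C. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 1990, vol. 64, pp. 2354–2357.
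15. Koiran P., Cosnard M., Garzon M. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 1994, vol. 132, pp. 113–128.
16. Cartis C., Gould N. I. M., Toint Ph. L. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 2010, vol. 20, pp. 2833–2852.
17. Morse M. The existence of polar non-degenerate functions on differentiable manifolds. *Annals of Mathematics*, 1960, vol. 71, pp. 352–383.
18. Minsky M. L. Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines. *Annals of Mathematics*, 1961, vol. 74, pp. 437–455.
19. Bochnak J., Coste M., Roy M.-F. *Real Algebraic Geometry*. Berlin, Springer, 1998.
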